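\documentclass[10pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz}
\usepackage[font=small,labelfont=bf]{caption}
\usepackage[round]{natbib}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\DeclareMathOperator{\stab}{st}
\DeclareMathOperator{\gre}{gr}
\DeclareMathOperator{\perm}{perm}

\title{Stable Versus Greedy Tables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
At a large circular table, stable matching with random preferences leaves fewer people alone than randomized greedy matching does: a fraction $1/9$ rather than $1/e^2$. Peng asked how the two compare on other graphs. We show that on every graph, under uniformly random preferences, the expected sizes satisfy
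$$\frac23\cdot\text{greedy}\;\le\;\text{stable}\;\le\;2\cdot\text{greedy},$$
and that both constants are best possible, even for bipartite graphs. (When no stable matching exists, we use a stable fractional matching.) The proof comes from an exact identity. On every graph, a suitably selected stable fractional matching has the same distribution as the maximum-weight fractional matching with i.i.d.\ exponential weights. We also show that if neighbors' scores for each other are arbitrarily correlated, with uniform marginals and with the pairs of scores i.i.d.\ around a circular table, then the possible limiting probabilities of being alone form exactly the interval $[\tan^2(\frac\pi4-\frac12),\,e^{-2}]$.
\end{abstract}

\section{Introduction}

When dinner ends and the guests stand up, the pairs within earshot no longer form a circle. They form some graph $G$, and one-on-one conversations form a matching of $G$. The guests might rank their neighbors uniformly at random and settle into a stable matching. Or conversations might start in a random order and never break up, which is randomized greedy matching. \citet{peng} showed that on a long cycle the first process leaves a given person alone with probability about $1/9$, which improves on the $1/e^2$ of the second \citep{flory}. He asked how the two compare on more general graphs, and what happens under other preference distributions.

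The advantage of stability does not extend to all graphs. It already fails on a tree with $26$ vertices. Our main result determines how badly it can fail.

Write $\stab(G)$ and $\gre(G)$ for the expected sizes of the stable and greedy matchings. If $G$ is not bipartite, a stable matching need not exist. We then use the standard relaxation of \citet{tan}, in which the people on an odd cycle may divide their time equally between two neighbors, and each of these conversations counts as one half. Write $\nu(G)$ for the largest size of a fractional matching.

\begin{theorem}\label{thm1}
Consider finite graphs $G$ with at least one edge.
\begin{enumerate}
\item[(i)] Under uniformly random preferences, and more generally in every balanced score model,
\begin{equation}\label{eq:main}
\tfrac23\gre(G)\le \stab(G)\le 2\gre(G).
\end{equation}
In fact, the two processes can be coupled so that their sizes satisfy these inequalities with probability one.
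\item[(ii)] Under uniformly random preferences, the closure of the set of points $\big(\frac{\stab(G)}{\nu(G)},\frac{\gre(G)}{\nu(G)}\big)$ is the pentagon
\begin{equation}
\big\{(s,g)\in[\tfrac12,1]^2:\ s\ge\tfrac23 g\big\},
\end{equation}
whether $G$ ranges over all graphs or only over bipartite graphs. In particular, neither constant in \eqref{eq:main} can be improved.
\end{enumerate}
\end{theorem}

Balanced score models are defined in Section~\ref{sec:model}. In them, different edges are independent, and the two people on an edge give it scores with the same continuous distribution. That distribution may vary from edge to edge, and it also governs when the edge arrives in the greedy process. The two scores may be correlated in any way. The pentagon is drawn in Figure~\ref{fig:pentagon}.

\begin{figure}[t]
\centering
\begin{tikzpicture}[scale=8]
\fill[blue!10] (.5,.5)--(1,.5)--(1,1)--(.6667,1)--(.5,.75)--cycle;
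\draw[thick,blue!60!black] (.5,.5)--(1,.5)--(1,1)--(.6667,1)--(.5,.75)--cycle;
\draw[dotted] (.5,.75)--(.5,1)--(.6667,1);
\draw[dashed,gray] (.5,.5)--(1,1);
\node[below] at (.5,.5) {$(\frac12,\frac12)$};
\node[below] at (1,.5) {$(1,\frac12)$};
\node[above] at (1,1) {$(1,1)$};
\node[above] at (.6667,1) {$(\frac23,1)$};
\node[left] at (.5,.75) {$(\frac12,\frac34)$};
\fill[red] (.8889,.8647) circle (.007);
\node at (.75,.45) {$\stab(G)/\nu(G)$};
\node[rotate=90] at (.31,.75) {$\gre(G)/\nu(G)$};
\end{tikzpicture}
\caption{The possible joint performances of stable and greedy matching. Greedy wins above the dashed line. The red point is a large circular table. Maximality confines every graph to the square, and Theorem~\ref{thm1} shows that exactly the upper left corner is missing.}
\label{fig:pentagon}
\end{figure}

The bound comes from a second description of random stable matchings, which makes no reference to preferences.

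\begin{theorem}\label{thm2}
Let $G$ be a finite graph with uniformly random preferences $\pi$. Let $z^*$ be the maximum-weight fractional matching of $G$ under i.i.d.\ exponential edge weights.
\begin{enumerate}
\item[(i)] One can select a stable fractional matching $\sigma(\pi)$ for each $\pi$ so that $\sigma(\pi)$ and $z^*$ have the same distribution.
\item[(ii)] If $G$ is bipartite, the man-optimal stable matching has the same distribution as the maximum-weight matching.
\item[(iii)] The probability that a stable matching exists equals the probability that $z^*$ is integral.
\end{enumerate}
\end{theorem}

For example, suppose four people stand in a row. The outer two are alone exactly when the inner two prefer each other, which has probability $1/4$. The middle edge outweighs the other two edges combined with probability $1/4$ as well.

Here is the reason to expect this in general. If neighbors $u$ and $v$ would accept a new conversation with probabilities $x_u$ and $x_v$, then they both accept with probability $x_ux_v$. If instead they charge prices $-\log x_u$ and $-\log x_v$, then an exponential weight covers both prices with the same probability $x_ux_v$. Once each edge carries one number instead of two, we can run the greedy process on those same numbers, heaviest first. It can never use two edges $ab$ and $cd$ where the optimum uses $bc$ and leaves $a$ and $d$ alone, because $bc$ would be the heaviest of the three. This is the source of the constant $2/3$.

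\paragraph{}
We then return to the circular table and ask how far the value $1/9$ can be moved by correlating what two neighbors think of each other.

\begin{theorem}\label{thm3}
Let $(A,B)$ be any pair of random variables that are each uniform on $[0,1]$. At a circular table of $n$ people, let the scores that persons $i$ and $i+1$ give each other be a copy of $(A,B)$, independently for each $i$. As $n\to\infty$, the probability that a given person is alone in equilibrium tends to a limit $q$, and
\begin{equation}
0.0860\ldots=\tan^2\Big(\frac\pi4-\frac12\Big)\;\le\; q\;\le\;\frac1{e^2}=0.1353\ldots
\end{equation}
The lower bound is attained when $B=1-A$, the upper bound is attained when $B=A$, and every value in between occurs.
\end{theorem}

In all of these models each person prefers either neighbor with probability $1/2$, and Peng's model is the one with $A$ and $B$ independent. So in the limit, no such correlation makes the table worse than greedy matching, and none brings the chance of being alone below $8.6\%$.

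Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:model} gives the definitions. Section~\ref{sec:analysis} replaces the two scores on each edge by a single number. We deduce Theorem~\ref{thm2} in Section~\ref{sec:law} and Theorem~\ref{thm1} in Section~\ref{sec:greedy}. Section~\ref{sec:circle} proves Theorem~\ref{thm3}, and Section~\ref{sec:conclusion} lists some remaining questions.

\section{Related work}\label{sec:related}

\citet{dyerfrieze} showed that randomized greedy matching can be asymptotically as small as half of a maximum matching. Stable and greedy matchings are both maximal, so each is within a factor of $2$ of the other. We know of no better earlier comparison that holds on all graphs. Greedy matching is itself the stable matching when the two people on each edge give it the same score (see, e.g., \citealp{ahlberg}). Theorem~\ref{thm1} therefore also bounds the effect of making opinions mutual. Its final counting step is a fractional version of the familiar argument about augmenting paths of length three \citep{hopcroftkarp}.

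The closest predecessor of Theorem~\ref{thm2} is due to \citet{mauras}. He proved that the man-optimal and woman-optimal stable matchings have the same distribution on any bipartite graph, under uniform preferences and a weighted generalization of them. In the uniform case, Theorem~\ref{thm2} identifies this common distribution, and it also applies to graphs that are not bipartite. Like Mauras, we write the probability of stability as an integral over cutoffs, following \citet{knuth} and \citet{pittel}. He handles multiple stable matchings by inclusion--exclusion, as does \citet{mertens} for the roommates problem. We instead perturb the problem until its solution is unique. On complete graphs of even order, the probability in Theorem~\ref{thm2}(iii) was recently shown to tend to zero \citep{chinmichelen}.

Maximum-weight matchings with exponential weights on sparse graphs were analyzed by \citet{gns}. Their Corollary~4 gives density $4/9$ for the maximum-weight independent set of a random $2$-regular graph. On a cycle, independent sets and matchings are the same problem, so the optimal matching misses a fraction $1/9$ of the vertices. Theorem~\ref{thm2} explains why Peng found the same number.

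Maximum-weight matchings are the equilibria of markets in which partners can pay each other \citep{shapleyshubik}. Other links between markets with and without payments arise in limits, such as large markets \citep{menzel} or extreme transformations of shared utilities \citep{echenique}. Our identity is exact on each finite graph.

Our deterministic tools are largely known. Stable fractional matchings on general graphs are due to \citet{tan}, and \citet{aharonifleiner} derived their existence from Scarf's lemma. The perturbed problem is the stable allocation problem of \citet{baioubalinski}, who proved that generic bipartite instances have a unique solution. We include short proofs of the versions we need.

\section{Model}\label{sec:model}

People are the vertices of a finite simple graph $G=(V,E)$. When $G$ is bipartite, we follow custom and call its sides men and women.

\paragraph{Matching on a graph.}
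It will help to give each person $v$ a time budget $b_v>0$. A \emph{$b$-schedule} is a vector $z\in[0,\infty)^E$ with
\[
z(v):=\sum_{e\ni v}z_e\le b_v\qquad\text{for all }v.
\]
Its \emph{size} is $|z|=\sum_e z_e$. Person $v$ is \emph{busy} if $z(v)=b_v$ and \emph{alone} if $z(v)=0$. When all budgets equal $1$, schedules are fractional matchings. Every extreme point of the set of fractional matchings consists of vertex-disjoint edges with value $1$ and odd cycles with value $1/2$ \citep{balinski}. In a bipartite graph, the extreme points are therefore matchings.

\paragraph{Preferences over neighbors.}
Each person $v$ gives each incident edge $e$ a \emph{score} $X_{v,e}\in[0,1]$ and prefers smaller scores. The resulting rankings form the \emph{profile} $\pi$. A score model is \emph{balanced} if:
\begin{enumerate}
\item the pairs $(X_{u,e},X_{v,e})$ are independent over the edges $e=uv$, and
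\item the two scores of $e$ have the same continuous distribution function $H_e$.
\end{enumerate}
Almost surely nobody's ranking has a tie. For $x\in[0,1]^V$ and $e=uv$, put
\begin{equation}
C_e(x)=\PP(X_{u,e}\le x_u,\ X_{v,e}\le x_v).
\end{equation}
\emph{Uniformly random preferences} arise when all scores are independent and uniform, in which case $C_e(x)=x_ux_v$.

\paragraph{Stable matching.}
An endpoint $v$ of $e$ \emph{dominates} $e$ in a schedule $z$ if $v$ is busy and spends no time on edges that $v$ likes less than $e$. A schedule is \emph{stable} if every edge is dominated by at least one of its endpoints. For matchings, this is the definition of \citet{galeshapley}. We will see that stable fractional matchings always exist, and that for a given profile they all have the same size and leave the same people alone. The expectation of this size is $\stab(G)$.

\paragraph{Greedy matching.}
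Edges arrive at independent times $Y_e$ with distribution functions $H_e$. An arriving edge is accepted if both endpoints are still free. We call the resulting matching $\Gamma$, and set $\gre(G)=\EE|\Gamma|$. When all the $H_e$ coincide, the order of arrival is uniformly random. For a nonuniform example, take independent scores with $H_e(t)=1-(1-t)^{\lambda_e}$. Then people rank their edges by sampling without replacement in proportion to the affinities $\lambda_e$, and the greedy process chooses among available edges in the same proportions.

\section{Analysis of stable matchings}\label{sec:analysis}

The goal of this section is Proposition~\ref{prop:key}, which describes the stable schedule using one random number per edge. We start with a version of the rural hospitals theorem.

\begin{lemma}\label{lem:invariance}
If $z$ and $z'$ are stable $b$-schedules for the same profile, then $z(v)=z'(v)$ for all $v$, and the edges on which $z$ and $z'$ differ form a bipartite graph.
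\end{lemma}

\begin{proof}
Regard idle time as an extra option that each person likes less than every edge. For each person whose time is divided differently in $z$ and $z'$, consider their least favorite option on which the two differ. Put the person in $V^+$ if that option gets more time in $z$, and in $V^-$ otherwise. Comparing idle times gives $z(v)\le z'(v)$ for $v\in V^+$.

Let $\delta=z-z'$, with positive and negative parts $\delta^+$ and $\delta^-$. Suppose $\delta_e>0$, and let $v$ dominate $e$ in $z'$. Then $z'$ gives no time to any option that $v$ likes less than $e$, so $v\in V^+$. Likewise, an edge with $\delta_e<0$ has an endpoint in $V^-$, and so has at most one endpoint in $V^+$. Hence
\[
\sum_e\delta_e^+\;\le\;\sum_{v\in V^+}\sum_{e\ni v}\delta_e^+\;\le\;\sum_{v\in V^+}\sum_{e\ni v}\delta_e^-\;\le\;\sum_e\delta_e^-.
\]
Exchanging $z$ and $z'$ shows that the two ends are equal, so all three inequalities are equalities. The middle one gives $z(v)=z'(v)$ on $V^+$, and by symmetry on $V^-$. The outer ones show that every edge with $\delta_e\ne0$ has exactly one endpoint in $V^+$.
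\end{proof}

One fixed point argument gives both of the existence results we need.

\begin{lemma}\label{lem:existence}
For each edge $e$, let $\psi_e:[0,1]^V\to\mathbb R$ be continuous, with $\psi_e(x)<0$ whenever $x$ vanishes at an endpoint of $e$. Then there are a $b$-schedule $z$ and a vector $x\in[0,1]^V$ such that:
\begin{enumerate}
\item[(a)] $x_v=1$ for every $v$ who is not busy, and
\item[(b)] $\psi_e(x)\le0$ for every $e$, with equality if $z_e>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $K>\max_v b_v$. On the box $[0,K]^E\times[0,1]^V$, consider the map
\[
z_e\mapsto z_e+\psi_e(x),\qquad x_v\mapsto x_v+b_v-z(v),
\]
with each coordinate truncated to its interval. By Brouwer's theorem it has a fixed point $(z,x)$. If $x_v=0$, then $\psi_e(x)<0$, and hence $z_e=0$, for all $e\ni v$. But then the map increases $x_v$. So $x_v>0$ for all $v$. This forces $z(v)\le b_v$, with equality if $x_v<1$. In particular $z_e<K$ for all $e$, which forces (b).
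\end{proof}

First represent a profile by scores in $(0,1)$, and take $\psi_e(x)=\min(x_u-X_{u,e},\,x_v-X_{v,e})$ for $e=uv$. Every edge $e$ then has an endpoint $v$ with $x_v\le X_{v,e}<1$. This person is busy, and uses only edges $f$ with $X_{v,f}\le x_v$, so $v$ dominates $e$. Thus \emph{every profile has a stable $b$-schedule}.

Next let $U=(U_e)_{e\in E}$ consist of independent uniform variables on $(0,1)$, and take
\begin{equation}\label{eq:clear}
\psi_e(x)=C_e(x)-U_e.
\end{equation}
We say that a pair $(z,x)$ \emph{clears} $U$ if it satisfies (a) and (b) for this choice. By the lemma, \emph{some pair always clears $U$}.

To compare these two kinds of solution, we take the budgets to be \emph{generic}, meaning that different sets of people have different total budgets. For a schedule $z$, let $S$ be its set of busy people and let $F=\{e:z_e>0\}$. Call $z$ \emph{basic} if $|S|=|F|$.

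\begin{lemma}\label{lem:basic}
Let $b$ be generic. Then every $b$-schedule has $|S|\le|F|$. For a basic schedule, the $S\times F$ incidence matrix is invertible, so there are finitely many basic schedules. Moreover, for a basic schedule, every nonnegative $S\times F$ matrix $J$ with $J_{v,e}=0$ for $v\notin e$ satisfies $|\det J|=\perm J$.
\end{lemma}

\begin{proof}
A linear relation among the rows of the incidence matrix is a vector $c\in\mathbb R^V$, supported on $S$, with $c_u+c_v=0$ for all $uv\in F$. The people with $c_v>0$ and the people with $c_v<0$ are all busy, and each group spends its time only with the other. So the two groups have the same total budget. By genericity both are empty. The rows are therefore independent, which gives $|S|\le|F|$ and the invertibility. A basic schedule is then determined by $(S,F)$, through the equations $z(v)=b_v$ for $v\in S$.

For the last claim, it suffices to show that all bijections $\tau:S\to F$ with $v\in\tau(v)$ contribute to the determinant with the same sign. Let $\tau$ and $\tau'$ be two of them, and let $(v_1\cdots v_k)$ be a nontrivial cycle of the permutation $\tau^{-1}\tau'$. The distinct edges $\tau'(v_i)=\tau(v_{i+1})=v_iv_{i+1}$ form a cycle of length $k$ in $F$. If $k$ were even, the alternating sum of their columns in the incidence matrix would vanish. So every such $k$ is odd, and $\tau^{-1}\tau'$ is an even permutation.
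\end{proof}

The permanent will appear when we count stable schedules, and the determinant when we count clearing pairs. For the latter we use the area formula \citep[Section~3.3]{evansgariepy}: if $\Phi:[0,1]^m\to\mathbb R^m$ is Lipschitz and $h\ge0$ is measurable, then
\begin{equation}\label{eq:area}
\int_{\mathbb R^m}\sum_{x\in\Phi^{-1}(y)}h(x)\,dy=\int_{[0,1]^m}h(x)\,|\det D\Phi(x)|\,dx.
\end{equation}

\begin{lemma}\label{lem:count}
Let $b$ be generic, and suppose that the two scores of each edge have a continuous joint density on $[0,1]^2$. Then every stable schedule is basic, and almost surely so is the schedule in every clearing pair. For each basic $z$,
\begin{equation}\label{eq:count}
\PP(z\text{ is stable})=\EE\,\#\{x:(z,x)\text{ clears }U\}.
\end{equation}
\end{lemma}

\begin{proof}
Fix a schedule $z$. Throughout, we identify $x\in[0,1]^S$ with its extension by $1$ outside $S$. Put
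\[
J_{v,e}(x)=\frac{\partial C_e}{\partial x_v}(x)\quad(v\in S,\ e\in F),
\qquad h(x)=\prod_{e\notin F}\big(1-C_e(x)\big).
\]

We begin with stability. A person $v\in S$ dominates exactly one edge of $F$, namely their least favorite one, $\tau(v)$. People outside $S$ dominate nothing. So if $z$ is stable, then $\tau$ maps $S$ onto $F$. By Lemma~\ref{lem:basic}, $z$ is then basic and $\tau$ is a bijection.

Now let $z$ be basic, and fix a bijection $\tau$ with $v\in\tau(v)$ for all $v\in S$. Set $x_v=X_{v,\tau(v)}$. Up to a null event, $z$ is stable with least favorite edges given by $\tau$ if and only if:
\begin{itemize}
\item for each edge $e=uv=\tau(v)$ of $F$, the other endpoint has $X_{u,e}<x_u$; and
\item no edge $e=uv$ outside $F$ has both $X_{u,e}<x_u$ and $X_{v,e}<x_v$.
\end{itemize}
For an edge of the first kind, $\PP(X_{v,e}\in dx_v,\ X_{u,e}<x_u)=J_{v,e}(x)\,dx_v$. An edge of the second kind meets its condition with probability $1-C_e(x)$. Multiplying over the independent edges and summing over $\tau$ gives
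\begin{equation}\label{eq:perm}
\PP(z\text{ is stable})=\int_{[0,1]^S}h(x)\perm J(x)\,dx.
\end{equation}

We turn to clearing pairs. Define the Lipschitz map $\Phi:[0,1]^S\to[0,1]^F$ by $\Phi(x)=(C_e(x))_{e\in F}$. The pair $(z,x)$ clears $U$ exactly when
\[
\Phi(x)=(U_e)_{e\in F}\qquad\text{and}\qquad U_e\ge C_e(x)\ \text{ for all }e\notin F.
\]
If $|S|<|F|$, the image of $\Phi$ has measure zero. There are finitely many choices of $(S,F)$, so almost surely only basic schedules occur in clearing pairs. For basic $z$, we average first over $(U_e)_{e\notin F}$ and then apply \eqref{eq:area}, obtaining
\begin{equation}\label{eq:det}
\EE\,\#\{x:(z,x)\text{ clears }U\}=\int_{[0,1]^F}\sum_{x\in\Phi^{-1}(y)}h(x)\,dy=\int_{[0,1]^S}h(x)\,|\det J(x)|\,dx.
\end{equation}
By Lemma~\ref{lem:basic}, the integrals \eqref{eq:perm} and \eqref{eq:det} agree.
\end{proof}

\begin{proposition}\label{prop:key}
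Let $b$ be generic.
\begin{enumerate}
\item[(i)] Every profile $\pi$ has exactly one stable $b$-schedule $z^b(\pi)$.
\item[(ii)] Under uniformly random preferences, $z^b(\pi)$ has the distribution of the maximum-weight $b$-schedule for i.i.d.\ exponential weights.
\item[(iii)] Under the hypotheses of Lemma~\ref{lem:count}, almost surely exactly one pair clears $U$, and its schedule has the distribution of $z^b(\pi)$.
\end{enumerate}
\end{proposition}

\begin{proof}
Start with uniformly random preferences, so that $C_e(x)=x_ux_v$. The weights $w_e=-\log U_e$ are independent exponentials of mean $1$. Suppose $(z,x)$ clears $U$. Each busy person $v$ lies on an edge $e=uv$ with $x_ux_v=U_e>0$, so the prices $p_v=-\log x_v\ge0$ are all finite. They vanish outside $S$, and $p_u+p_v\ge w_{uv}$ on every edge, with equality on $F$. Thus any $b$-schedule $z'$ satisfies
\[
\sum_e w_ez'_e\le\sum_v p_v\,z'(v)\le\sum_v p_vb_v=\sum_v p_v\,z(v)=\sum_e w_ez_e.
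\]
So $z$ has maximum weight. The schedules form a polytope and $w$ has a density, so the maximizer is almost surely unique. Since $z$ is almost surely basic, the equations on $F$ then determine $p$. Hence almost surely exactly one pair clears $U$.

Summing \eqref{eq:count} over basic $z$ shows that the expected number of stable schedules is $1$. Every profile has positive probability and at least one stable schedule, so every profile has exactly one. This proves (i), and then \eqref{eq:count} gives (ii).

For (iii) we argue in the other direction. By (i) and \eqref{eq:count}, the expected number of clearing pairs is $1$. There is always at least one, so almost surely there is exactly one. Now \eqref{eq:count} identifies the distribution of its schedule.
\end{proof}

\paragraph{Returning to unit budgets.}
Choose generic budget vectors $b^1,b^2,\ldots$ whose entries are at least $1$ and tend to $1$. If $G$ is bipartite, choose them so that every man has a smaller budget than every woman. This is possible because the nongeneric vectors lie in finitely many hyperplanes. There are finitely many profiles, so after passing to a subsequence, the limit
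\begin{equation}\label{eq:sigma}
\sigma(\pi)=\lim_{k\to\infty}z^{b^k}(\pi)
\end{equation}
exists for every $\pi$. If $v$ dominates $e$ in $z^{b^k}(\pi)$ for infinitely many $k$, then $v$ dominates $e$ in $\sigma(\pi)$. So $\sigma(\pi)$ is a stable fractional matching. By Lemma~\ref{lem:invariance}, $\stab(G)=\EE|\sigma(\pi)|$ in every balanced score model.

\section{Probability of a given matching}\label{sec:law}

Under uniformly random preferences, we can now read off the distribution of $\sigma(\pi)$.

\paragraph{Proof of Theorem~\ref{thm2}.}
For (i), fix weights for which $z^*$ is unique. Every fractional matching is a $b^k$-schedule, so a maximum-weight $b^k$-schedule weighs at least as much as $z^*$. Any limit point of these schedules is a fractional matching, and must therefore be $z^*$. So they converge to $z^*$ almost surely, and (i) follows from Proposition~\ref{prop:key}(ii) and \eqref{eq:sigma}. In particular, $\sigma(\pi)$ is an extreme point of the set of fractional matchings for every $\pi$.

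For (ii), it follows that $\sigma(\pi)$ is a stable matching. Let $\mu$ be any stable matching, write $\mu(u)$ for the partner of $u$, and let $z=z^{b^k}(\pi)$. Let $W$ be the set of men $u$ who are matched in $\mu$ but do not dominate the edge $u\mu(u)$ in $z$. We claim that $W$ is empty.

If $u\in W$, then $v=\mu(u)$ dominates $uv$ in $z$. So she is busy, and she prefers to $u$ every other man $u'$ with $z_{u'v}>0$. Since $\mu$ is stable, such a man is matched in $\mu$ and prefers $\mu(u')$ to $v$. He spends time with $v$ in $z$, so $u'\in W$. Thus the $|W|$ women in $\mu(W)$ spend their entire budgets with the men in $W$. Their budgets are larger than the men's, so $W$ must be empty. Letting $k\to\infty$, we find that every man does at least as well in $\sigma(\pi)$ as in $\mu$. Hence $\sigma(\pi)$ is man-optimal.

For (iii), if $\sigma(\pi)$ is integral then it is a stable matching. Otherwise it equals $1/2$ on an odd cycle, and so differs from every matching on all edges of that cycle. By Lemma~\ref{lem:invariance}, no matching is then stable. \qed

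\medskip
As a check, take $G=K_4$. The optimum is a triangle of halves with probability
\[
4\cdot2\Big(\int_0^\infty e^{-2p}(1-e^{-p})\,dp\Big)^3=\frac1{27},
\]
where $2$ is the Jacobian from three prices to three weights. This agrees with the known probability $26/27$ that four roommates have a stable matching \citep{mertens}.

\section{Comparison to random matching}\label{sec:greedy}

We first prove the lower bound, and then construct the graphs that meet it.

\paragraph{Proof of Theorem~\ref{thm1}(i).}
The people matched by $\Gamma$ touch every edge, so every fractional matching has size at most $2|\Gamma|$. This gives the upper bound under any coupling.

For the lower bound, assume that the two scores of each edge have a continuous joint density, as they do for uniformly random preferences. The appendix removes this assumption. We run the greedy process with arrival times
\[
Y_e=\min\{t:H_e(t)\ge U_e\},
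\]
which are independent and have the required distributions. Almost surely these times are distinct. Also, $H_e$ takes only countably many values more than once, so almost surely $Y_e$ is the only solution of $H_e(t)=U_e$.

Let $(z,x)$ clear $U$ for the budgets $b^k$, with busy set $S$ and support $F$. Every edge has an endpoint in $S$, since otherwise $C_e(x)=1>U_e$. Let $R$ be the set of people whom $\Gamma$ matches to someone outside $S$. Then $R\subseteq S$, and counting the people matched by $\Gamma$ inside and outside $S$ gives
\begin{equation}\label{eq:SR}
2|\Gamma|\le|S|+|R|.
\end{equation}

We claim that no edge of $F$ joins two people in $R$. Let $u\in R$, and let $e$ be the edge of $\Gamma$ at $u$. The other endpoint of $e$ has $x$-value $1$, so
\[
H_e(x_u)=C_e(x)\le U_e,\qquad\text{and hence}\qquad x_u\le Y_e.
\]
On the other hand, any edge $f\in F$ at $u$ has
\[
U_f=C_f(x)\le H_f(x_u),\qquad\text{and hence}\qquad Y_f\le x_u.
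\]
Suppose that both endpoints of $f$ lie in $R$. Then $f\notin\Gamma$, because both endpoints lie in $S$. But $f$ arrives before the edges of $\Gamma$ at both of its endpoints, so it would have been accepted. This proves the claim.

Every busy person has $z(v)\ge1$. Therefore $|S|\le2|z|$, and by the claim $|R|\le|z|$. Now \eqref{eq:SR} gives $2|\Gamma|\le3|z|$.

By Proposition~\ref{prop:key}(iii), we can couple $\pi$ with $U$ so that $z=z^{b^k}(\pi)$. The pair $(\pi,\Gamma)$ has finitely many possible values. So once $k$ is large enough, $2|\Gamma|\le3|z^{b^k}(\pi)|$ implies $2|\Gamma|\le3|\sigma(\pi)|$, by \eqref{eq:sigma}. This is the required coupling, and taking expectations gives \eqref{eq:main}. \qed

\paragraph{A tree on which greedy wins.}
Take two adjacent hosts, and attach six paths host--guest--leaf to each. This tree has $26$ vertices. A maximal matching covers all twelve guests. It is therefore perfect, with size $13$, if the hosts talk to each other, and it has size $12$ otherwise.

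Under uniformly random preferences, the perfect matching is stable exactly when each host prefers the other host to all the guests who would rather talk to that host than to their leaf. This has probability
\[
\Big(\EE\,\frac1{1+\mathrm{Bin}(6,1/2)}\Big)^2=\Big(\frac{127}{448}\Big)^2<0.081.
\]
In the greedy process, suppose that the hosts' edge arrives at time $t$. It is accepted unless the inner edge of some path arrives before both time $t$ and the outer edge of that path. So it is accepted with probability
\[
\int_0^1\Big(1-t+\frac{t^2}2\Big)^{12}dt\ge\int_0^1e^{-12t}\,dt>0.083.
\]
Thus greedy matching is larger on average, and is also more likely to leave nobody alone.

\paragraph{Extremal graphs.}
To obtain large gaps, we use degrees to imitate deterministic weights. Let $T$ be a tree whose edges carry positive integer labels $a_e$, with different labels on adjacent edges. Suppose that $T$ has a unique matching $M$ of largest total label. Let $M'$ be the matching built greedily in decreasing order of label.

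For an integer $D\ge2$, let $N=D^{\max_e a_e}$, and replace each vertex of $T$ by a class of $N$ people. For each edge $e$ of $T$, join the two classes by $N/d$ vertex-disjoint copies of $K_{d,d}$, where $d=D^{a_e}$. We call these copies \emph{blocks}, and their union \emph{layer $e$}. The resulting graph $G_D$ is bipartite.

\begin{lemma}\label{lem:blowup}
We have $\nu(G_D)=N\nu(T)$. Under uniformly random preferences, as $D\to\infty$,
\[
\stab(G_D)/N\to|M|\qquad\text{and}\qquad\gre(G_D)/N\to|M'|.
\]
\end{lemma}

\begin{proof}
Summing a fractional matching of $G_D$ over each layer and dividing by $N$ gives a fractional matching of $T$. Conversely, every layer contains a perfect matching between its two classes. This gives the value of $\nu(G_D)$.

By Theorem~\ref{thm2}, $\stab(G_D)$ is the expected size of the maximum-weight matching for exponential weights of mean $1$. Let $Nm_e$ be its expected number of edges in layer $e$, so that $m$ is a fractional matching of $T$. Layer $e$ has $ND^{a_e}$ edges, and each of their weights $w$ satisfies $\EE(w-a_e\log D)^+=D^{-a_e}$. So the expected maximum weight is at most
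\[
N\log D\sum_e a_em_e+N|E(T)|.
\]
For a lower bound, use only the layers in $M$. In each block, let the people on one side take turns choosing their heaviest edge to someone not yet chosen. The maximum of $j$ exponentials has mean $1+\frac12+\dots+\frac1j\ge\log j$, so a block $K_{d,d}$ yields expected weight at least $\log d!\ge d\log d-d$. Comparing the two bounds,
\[
\sum_e a_em_e\ge\sum_{e\in M}a_e-\frac{2|E(T)|}{\log D}.
\]
Since $T$ is bipartite, $M$ is also the unique fractional matching of largest total label. By compactness, $m$ tends to the indicator vector of $M$. Hence $\stab(G_D)/N\to|M|$.

Now consider the greedy process, with uniform arrival times. Fix an edge $e$ of $T$, and put $d=D^{a_e}$, $t=\sqrt D/d$ and $\varepsilon=2D^{-1/4}$. Suppose that a block of layer $e$ has at least $\varepsilon d$ free people on each side at time $t$. Then no edge between those people has arrived. By a union bound over pairs of subsets, this has probability at most
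\[
4^d\exp(-t\varepsilon^2d^2)=4^de^{-4d}=o(1).
\]
In every other block, at least $(1-\varepsilon)d$ people on one side are matched by time $t$. So, in expectation, layer $e$ and its adjacent layers together contain at least $(1-o(1))N$ edges accepted by time $t$. An adjacent layer with a smaller label contributes $o(N)$, since in expectation at most $ND^{a_e-1}t=N/\sqrt D$ of its edges have arrived.

We now show, by induction in decreasing order of label, that the expected number of edges of $\Gamma$ in layer $e$ is $(1-o(1))N$ if $e\in M'$ and $o(N)$ otherwise. If $e\in M'$, then the adjacent edges with larger labels are outside $M'$, so their layers also contribute $o(N)$. This leaves $(1-o(1))N$ for layer $e$. If $e\notin M'$, then $e$ is adjacent to an edge of $M'$ with a larger label. That layer uses all but $o(N)$ people of the shared class in expectation, leaving $o(N)$ for layer $e$. Summing over $e$ completes the proof.
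\end{proof}

\paragraph{Proof of Theorem~\ref{thm1}(ii).}
We have seen that $\nu(G)\le2|\Gamma|$. The busy people of $\sigma(\pi)$ also touch every edge, so $\nu(G)\le2|\sigma(\pi)|$. Together with part (i), this places every graph in the pentagon.

Conversely, Lemma~\ref{lem:blowup} gives bipartite graphs approaching each of the five corners:
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{p{7.6cm}cccc}
\hline
Labeled tree $T$ & $|M|$ & $|M'|$ & $\nu(T)$ & Corner\\
\hline
One edge with label $1$ & 1 & 1 & 1 & $(1,1)$\\
Path with labels $1,3,1$ & 1 & 1 & 2 & $(\frac12,\frac12)$\\
Path with labels $2,3,2$ & 2 & 1 & 2 & $(1,\frac12)$\\
Path with labels $1,4,5,4,1$ & 2 & 3 & 3 & $(\frac23,1)$\\
The previous path, with a pendant edge labeled $1$ added at each end of its middle edge & 2 & 3 & 4 & $(\frac12,\frac34)$\\
\hline
\end{tabular}
\end{center}
In the last two rows, $M$ consists of the two edges labeled $4$, and $M'$ consists of the first, middle and last edges of the path. Finally, $\stab$, $\gre$ and $\nu$ are additive over disjoint unions. So the closure of the set of attained points is convex, and it contains the whole pentagon. \qed

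\section{Probability of being unmatched}\label{sec:circle}

We return to the circular table. Let $s(i)$ be the distance from $i$ to the nearest person on the left who prefers their right neighbor, and let $t(i)$ be the distance to the nearest person on the right who prefers their left neighbor. We use Lemma~5(i) of \citet{peng}: unless everyone prefers the same direction, there is a unique stable matching, and it leaves $i$ alone exactly when $s(i)$ and $t(i)$ are both even.

\paragraph{Proof of Theorem~\ref{thm3}.}
Seat people at all the integers. Edge $j$ joins persons $j$ and $j+1$, who give it scores $A_j$ and $B_j$ respectively. Thus $j$ prefers the left neighbor when $B_{j-1}<A_j$. The preferences of alternate people are independent fair coin flips, so each of $s(0)$ and $t(0)$ exceeds $2k$ with probability at most $2^{-k}$. The preferences within distance $2k$ of a given person have the same distribution on the line as at any sufficiently large table. It follows that the probability of being alone converges, uniformly over the distribution of $(A,B)$, to
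\[
q=\PP\big(s(0)\text{ and }t(0)\text{ are even}\big)=\PP\big(s(0)\text{ is even}\big)\,\PP\big(t(0)\text{ is even}\big).
\]
The last step holds because $s(0)$ depends only on edges $j\le-1$, and $t(0)$ only on edges $j\ge0$. Reflecting the table exchanges $s$ with $t$ and $A$ with $B$, so it suffices to bound $\alpha=\PP(s(0)\text{ is even})$.

Observe that $s(0)$ is even exactly when $B_{-2}<A_{-1}$ and $s(-1)$ is odd. Define the nonincreasing function
\[
\varphi(r)=1-\PP\big(B_{-2}<r\text{ and }s(-1)\text{ is odd}\big).
\]
The event in this definition depends only on edges $j\le-2$. So, given the two scores of edge $-1$, the probability that $s(0)$ is odd is $\varphi(A_{-1})$. Applying this fact as it stands, and also shifted by one seat, we get
\begin{equation}\label{eq:recursion}
\alpha=1-\int_0^1\varphi(r)\,dr,\qquad 1-\varphi(r)=\EE\big[\varphi(A)\mathbf 1_{\{B<r\}}\big].
\end{equation}

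Let $\theta:[0,1]\to[0,1]$ be smooth and increasing, with $\theta(1)=1$. Multiply the second equation in \eqref{eq:recursion} by $\theta'(r)$ and integrate over $[0,1]$. The left side becomes $1-\theta(0)-\int\varphi\theta'$, and the right side becomes $\EE[\varphi(A)(1-\theta(B))]$. Since $\EE\varphi(A)=1-\alpha$, this rearranges to
\begin{equation}\label{eq:alpha}
\alpha=\theta(0)+\int_0^1\varphi(r)\theta'(r)\,dr-\EE[\varphi(A)\theta(B)].
\end{equation}
The classical rearrangement inequality gives
\begin{equation}\label{eq:rearrange}
\int_0^1\varphi(r)\theta(r)\,dr\le\EE[\varphi(A)\theta(B)]\le\int_0^1\varphi(r)\theta(1-r)\,dr,
\end{equation}
with equality on the left if $B=A$ and on the right if $B=1-A$. (To see this, integrate the bounds $(a-c)^+\le\PP(A<a,\,B>c)\le\min(a,1-c)$ over the level sets of $\varphi$ and $\theta$.)

We now choose $\theta$ so that the unknown function $\varphi$ cancels. First take $\theta(r)=e^{r-1}$, so that $\theta'=\theta$. Then \eqref{eq:alpha} and \eqref{eq:rearrange} give $\alpha\le\theta(0)=1/e$, with equality if $B=A$. Next let $\gamma=\frac\pi4-\frac12$ and take
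\[
\theta(r)=\frac{\sin(r+\gamma)}{\cos\gamma}.
\]
Because $1+2\gamma=\pi/2$, this function is increasing on $[0,1]$, and it satisfies $\theta(1)=1$ and $\theta'(r)=\theta(1-r)$. So $\alpha\ge\theta(0)=\tan\gamma$, with equality if $B=1-A$. This proves both bounds on $q$ and shows that they are attained.

Finally, let $B=A$ with probability $\lambda$ and $B=1-A$ otherwise, independently of $A$. At each finite table, the probability of being alone is a polynomial in $\lambda$. By uniform convergence, $q$ is continuous in $\lambda$, so it takes every intermediate value. \qed

\section{Conclusion}\label{sec:conclusion}

At a large circular table, letting conversations settle into equilibrium is at least as good as fixing them greedily, for every correlation allowed in Theorem~\ref{thm3}. On other graphs, equilibrium can cost up to a third of the conversations, and in a balanced model it cannot cost more on average.

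Our extremal graphs have large degrees and many cycles, and we do not know the best constant for trees or for a given maximum degree. On graphs that are not bipartite, we counted an odd cycle of $k$ people as $k/2$ conversations. One could instead leave out one person from each such cycle, as Peng does at odd tables. Our proof does not give the constant $2/3$ under that convention, and we leave open whether it still holds in expectation.

\appendix

\section{Proof of Theorem 1 (Supplement)}

It remains to prove the lower bound in Theorem~\ref{thm1}(i) for balanced models without continuous joint densities. For $0<\varepsilon<1/2$, replace each score $X$ by
\[
(1-2\varepsilon)X+\varepsilon(1+Z)\in[0,1],
\]
where the variables $Z$ are independent of everything else and have density $(1-|t|)^+$. Perturb each arrival time in the same way. The new model is balanced, and the new arrival time of each edge has the same distribution as each of its new scores. The two scores of an edge now have a continuous joint density, because their joint distribution has been convolved with a continuous, compactly supported kernel. So Section~\ref{sec:greedy} provides a coupling of the new profile $\pi_\varepsilon$ and the new greedy matching $\Gamma_\varepsilon$ that is supported on the finite set
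\[
\{(\pi,\Gamma):\ 2|\Gamma|\le3|\sigma(\pi)|\}.
\]
This set does not depend on $\varepsilon$.

In the original model, almost surely no person gives two edges the same score, and no two edges arrive together. Hence $\pi_\varepsilon$ and $\Gamma_\varepsilon$ converge in distribution to $\pi$ and $\Gamma$ as $\varepsilon\to0$. A subsequential limit of the couplings is then a coupling of $\pi$ and $\Gamma$ supported on the same set. \qed

\end{document}
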